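\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}\newcommand{\NN}{\mathbb N}\newcommand{\UU}{\mathbb U}
\newcommand{\EE}{\mathbb E}\newcommand{\bS}{\mathbb S}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}\newcommand{\fC}{\mathfrak C}
\newcommand{\sQ}{\mathsf Q}\newcommand{\sK}{\mathsf K}\newcommand{\sV}{\mathsf V}
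\newcommand{\bn}{\mathbf n}\newcommand{\uU}{\underline U}\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Dimension-Free Quantization for Globally Optimal\\ Transformer Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akman, Saldi and Y\"uksel showed that dynamic programming on a quantized Markov decision
process (MDP) trains a Transformer to near global optimality. The action set of their MDP is
exponentially large in the number of weights of a layer. We remove this curse of dimensionality
for weights bounded in Frobenius norm. For radial normalizations and LayerNorm, we construct an
MDP with $\exp(O(m^6\log m))$ actions per state whose optimal policy is $O(1/m)$-optimal. For
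given depth and norm bounds, neither estimate depends on the embedding dimension, the hidden
widths, the sequence length or the sample size. This yields a deterministic approximation
scheme for arbitrary data, with or without a causal mask, whose running time is a fixed
polynomial in these sizes multiplied by a factor independent of them. For projected residual
layers scaled by the inverse depth, that factor is independent of the depth as well. For bounded
hidden widths and bounded rank of the value matrix, the exponent $6$ drops to $2$, and we prove
that it cannot be lowered further under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} passes a sequence of $N$ tokens in $\RR^d$ through $T$ layers,
each made of self-attention, a feed-forward map and a normalization. Fitting its weights to $K$
labeled sequences is a nonconvex problem. \citet{asyA} treat it as an optimal control problem
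in which the layer index is time and the weights are controls shared by all tokens. They
quantize the token space, the probability measures on it, and the weights. Their near-optimality
theorem \citep[Section~4]{asyA} states that the excess cost of an optimal policy of the
resulting finite MDP tends to zero as the three quantizers are refined.

That MDP is very large. Its actions form a $1/m$-net of the weight space in Frobenius norm. If
the weight space contains a ball of radius $c$, such a net has at least $(cm)^{p}$ points, where
$p\ge d^2$ is the number of weights in a layer. With one-hot positional encodings one also has
$p\ge dN$. \citet{asyA} name this growth as the main limitation of their method, and the absence
of causal masks as a second one.

In this paper, we show that a net of the weight space is not needed. It is enough that every
action can be imitated \emph{at the current state and up to a symmetry of the value function}.
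Three facts make this possible with few actions. First, a matrix of bounded Frobenius norm
essentially reads only the leading principal directions of the current tokens. Second, a wide
feed-forward map can be replaced by copies of a few neurons without increasing its width or any
of its norms. Third, the directions into which a layer writes can be moved into a known
low-dimensional subspace by a rotation that hardly moves the tokens or the labels.

\subsection{Related Work}

\noindent\textbf{Dynamic programming for Transformers.}
\citet{asyB} continue the work of \citet{asyA} with explicit quantization errors and
finite-sample generalization bounds, and \citet{asyC} apply the scheme to token prediction. Both
keep the grid on the full weight space.
\medskip

\noindent\textbf{Global training on arbitrary data.}
\citet{bmp} train general architectures to additive error $\eps$ by linear programs whose size
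is exponential in the number of parameters. The results closest to ours concern networks without
attention. \citet{zlwj} give a randomized algorithm for scalar-valued networks of depth $T$ with
$\ell_1$-bounded incoming weights and unconstrained width. Its running time is polynomial in the
dimension and exponential in roughly $\eps^{-2T}$. \citet{gkmr} train sums of $k$ bounded ReLUs
in time $2^{O(k^5/\eps^2)}$ times a polynomial. They prove that $\eps^{-2}$ is optimal under a
hypothesis on densest subgraphs introduced in their paper. Our result covers attention, residual
connections, normalization and outputs of arbitrary dimension. It respects a prescribed width,
and its power of $1/\eps$ does not grow with $T$. We know of no earlier approximation scheme of
this kind for Transformers.
\medskip

\noindent\textbf{Other guarantees for attention and norm-bounded networks.}
\citet{chenli} learn one attention layer from random inputs labeled by such a layer, and
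\citet{arda} analyze gradient descent for shallow Transformers by linearization. Frobenius norm
bounds are known to give size-independent \emph{sample} complexity for feed-forward networks
\citep{grs}. Our bounds concern computation.
\medskip

\noindent\textbf{Compression and the origin of our tools.}
\citet{slice} combine principal components with the rotation invariance of RMSNorm to compress
trained Transformers. \citet{wwz} compress a given deep network to a width that depends on the
input dimension but not on the original width. Enumeration over a few leading directions is a
classical device \citep{fk,dkm}, as is the use of approximate symmetries of an MDP \citep{rb}.
Our reduction of neurons uses Maurey's sampling argument \citep{pisier}, which \citet{zlwj} also
use. We apply it to the vertices of a polytope so that the constraints hold exactly. Our
reduction of depth adapts the standard estimate for projected stochastic approximation
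\citep{njls}.

\subsection{Contributions}

Below, $\Lambda_T=1+L+\dots+L^{T-1}$, where $L$ is a Lipschitz constant of one layer. The
integer $q$ counts the directions that the normalization distinguishes. It is $0$ for RMSNorm,
$1$ for LayerNorm, and at most $d$ in general.
\begin{itemize}
\item[(i)] \textbf{Near-optimality with a dimension-free MDP.} We obtain excess cost
$C\Lambda_T/m$ with at most $\exp(Cm^2(q+m^4)\log(q+m+1))$ actions per state, for full or causal
attention (Theorem~\ref{thm:main}). This requires a weight space given by norm constraints and
an activation vanishing at the origin. Corollary~\ref{cor:general} gives a weaker bound without
either requirement.
\item[(ii)] \textbf{Approximation schemes.} For $q\le1$, we compute $\eps$-optimal weights in
time $\exp(\tilde O(T(\Lambda_T/\eps)^6))$ times a fixed polynomial
(Corollary~\ref{cor:time}). For projected layers scaled by $1/T$, the exponential factor does
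not depend on $T$ (Theorem~\ref{thm:depth}).
\item[(iii)] \textbf{Lower bounds.} For bounded hidden widths and value rank, our factor is
$\exp(\tilde O(T(\Lambda_T/\eps)^2))$. The exponent $2$ is optimal under the Exponential Time
Hypothesis, both as $\eps\to0$ and as $T\to\infty$ (Theorem~\ref{thm:eth}). Exponential
dependence on $q$ is also unavoidable (Proposition~\ref{prop:needle}).
\end{itemize}

\subsection{Conventions and Notation}

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator
norms, and $\Pi_\cH$ for the orthogonal projection onto a subspace $\cH$. An \emph{array} is a
family $z=(z^{i,k})_{i\le N,\,k\le K}$ of vectors. Arrays form a Hilbert space with norm
\[
\|z\|^2:=\frac1{NK}\sum_{i,k}|z^{i,k}|^2,\qquad\text{and we put}\qquad
\Sigma_z:=\frac1{NK}\sum_{i,k}z^{i,k}(z^{i,k})^\top .
\]
Matrices and maps act on arrays entry by entry. The letter $C$ denotes constants that may change
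from line to line and depend \emph{only} on the numbers $R,r,\beta,L_{\bP}$ introduced in
Section~\ref{sec:model}. The symbol $\tilde O$ hides such constants and logarithmic factors, and
$\poly$ denotes a polynomial of absolute degree.

\section{The Optimal Control Model of Transformer Training}\label{sec:model}

This section recalls the model of \citet{asyA}, with an optional causal mask, and states our
assumptions.

\subsection{Dynamics and cost functional}

Let $S\subset\RR^d$ be compact and let the normalization $\bP:\RR^d\to S$ be
$L_{\bP}$-Lipschitz. Fix positional encodings $p_1,\dots,p_N\in\RR^{d_p}$ and $\beta>0$. Put
$\rho:=\max_{z\in S}|z|$ and choose $r\ge1$ with $|p_i|^2+\rho^2\le r^2$ for all $i$. The state
space $\bS$ is the set of $\RR^d$-valued arrays whose entries have norm at most $\rho$. For a
state $s$ we always write $x^{i,k}:=(p_i,s^{i,k})$, so that $|x^{i,k}|\le r$.

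An action is a tuple $U=(W,A,b,\sQ,\sK,\sV)$ of six \emph{blocks},
\[
W\in\RR^{d\times d_1},\quad A\in\RR^{d_1\times(d_p+d)},\quad b\in\RR^{d_1},\quad
\sQ,\sK\in\RR^{d_2\times(d_p+d)},\quad \sV\in\RR^{d\times(d_p+d)}.
\]
Let either $I_i=\{1,\dots,N\}$ for all $i$ (full attention) or $I_i=\{1,\dots,i\}$ for all $i$
(causal attention). With an activation $\sigma:\RR\to\RR$ applied coordinatewise, define
\begin{equation}\label{eq:g}
g(s,U)^{i,k}:=W\sigma(Ax^{i,k}+b)+
\frac{\sum_{j\in I_i}e^{\beta\inner{\sQ x^{i,k}}{\sK x^{j,k}}}\,\sV x^{j,k}}
{\sum_{j\in I_i}e^{\beta\inner{\sQ x^{i,k}}{\sK x^{j,k}}}},
\qquad \Phi(s,U):=\bP\bigl(s+g(s,U)\bigr).
\end{equation}
The data are two arrays $s_0$ and $y$ with entries in $S$. Given a compact action space $\UU$
and weights $\uU=(U_0,\dots,U_{T-1})\in\UU^T$, set
\[
s_{t+1}:=\Phi(s_t,U_t),\qquad J(\uU):=\|s_T-y\|^2,\qquad J^*:=\min_{\UU^T}J .
\]
We call $\uU\in\UU^T$ \emph{$\eps$-optimal} if $J(\uU)\le J^*+\eps$.

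For full attention, this is the lifted problem of \citet{asyA}. Their Wasserstein cost charges
more than $\operatorname{diam}(S)^2$ for matching two different positions, so the
position-preserving coupling is optimal and their cost equals $J$. Since the dynamics are
deterministic, every policy produces a single weight sequence. Hence $J^*$ is also the optimal
cost over all policies.

\subsection{Norm constraints and symmetry}

\begin{assume}\label{ass}
The activation is $1$-Lipschitz with $\sigma(0)=0$, and
\[
\UU=\bigl\{U:\ (\|W\|_F,\|A\|_F,|b|,\|\sQ\|_F,\|\sK\|_F,\|\sV\|_F)\in\cR,\ \rank\sV\le d_3\bigr\}.
\]
Here $1\le d_3\le d$, $R\ge1$, and $\cR\subset[0,R]^6$ is a nonempty compact set such that
$u\in\cR$ and $0\le u'\le u$ coordinatewise imply $u'\in\cR$.
\end{assume}

The choice $d_3=d$ imposes no rank constraint. The assumption therefore covers balls in the
product Frobenius norm used by \citet{asyA}, and products of Frobenius balls.

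\begin{definition}\label{def:q}
Fix a subspace $\cF\subset\RR^d$ such that $\bP(Oz)=O\bP(z)$ for all $z$ and all orthogonal
maps $O$ that fix $\cF$ pointwise. We call these maps \emph{symmetries} and put $q:=\dim\cF$.
\end{definition}

This places no condition on $\bP$, because $\cF=\RR^d$ is always allowed. One can take $q=0$ for
the projection onto a centered ball and for the RMSNorm map
$z\mapsto\rho z/\sqrt{|z|^2+c}$, $c>0$. LayerNorm first subtracts the mean of the coordinates,
and one can take $\cF=\operatorname{span}\{(1,\dots,1)\}$.

\section{Regularity and Invariance of the Value Function}\label{sec:value}

We need two properties of the control problem: Lipschitz bounds that do not involve any
dimension, and invariance under symmetries.

\begin{proposition}\label{prop:lip}
Under Assumption~\ref{ass}, for all $s,s'\in\bS$ and $U\in\UU$,
\[
\|g(s,U)\|\le3R^2r,\qquad \|g(s,U)-g(s',U)\|\le C\|s-s'\|.
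\]
\end{proposition}
\begin{proof}See Appendix~\ref{pf:lip}.\end{proof}

From now on, $L\ge1$ is any constant with $\|\Phi(s,U)-\Phi(s',U)\|\le L\|s-s'\|$ for all
$s,s'\in\bS$ and $U\in\UU$, and $\Lambda_t:=\sum_{j=0}^{t-1}L^j$. By
Proposition~\ref{prop:lip}, one may take $L\le C$. We keep the labels as an argument of the
value functions:
\[
\fC_T(s;y):=\|s-y\|^2,\qquad \fC_t(s;y):=\min_{U\in\UU}\fC_{t+1}(\Phi(s,U);y),
\qquad s,y\in\bS .
\]
Thus $J^*=\fC_0(s_0;y)$.

\begin{proposition}\label{prop:value}
Under Assumption~\ref{ass}, these minima are attained, and for all $s,s',y,y'\in\bS$:
\begin{itemize}
\item[(i)] $|\fC_t(s;y)-\fC_t(s';y')|\le4r\bigl(L^{T-t}\|s-s'\|+\|y-y'\|\bigr)$;
\item[(ii)] $\fC_t(Os;Oy)=\fC_t(s;y)$ for every symmetry $O$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:value}.\end{proof}

\section{Spectrally Quantized Training Scheme}\label{sec:scheme}

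The scheme consists of one finite codebook and a decoder that depends on the current state. Fix
a quantization level $m\ge1$, $m\in\NN$, and put
\[
\kappa_j:=\min\{d_j,m^2\}\ \ (j=1,2,3),\qquad \kappa:=\max_j\kappa_j,\qquad
M:=\min\{d_1,5m^3\},\qquad d_\cG:=q+\kappa m^2+2\kappa .
\]

\subsection{Reading and writing subspaces}

Let $s\in\bS$. The \emph{reading subspace} $\cH\subset\RR^{d_p+d}$ is spanned by $m^2$ leading
orthonormal eigenvectors of $\Sigma_x$. Let $\cG_0\subset\RR^d$ be spanned by $\cF$ and
$\kappa m^2$ leading orthonormal eigenvectors of $\Sigma_s+\Sigma_y$. In either case we take the
whole space if its dimension is too small. The two matrices have traces at most $r^2$ and
$2r^2$. Hence
\begin{equation}\label{eq:tails}
v^\top\Sigma_xv\le\frac{r^2}{m^2}|v|^2\quad(v\perp\cH),\qquad
v^\top(\Sigma_s+\Sigma_y)v\le\frac{2r^2}{\kappa m^2}|v|^2\quad(v\perp\cG_0).
\end{equation}
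Choose any subspace $\cG_1\subset\cG_0^\perp$ of dimension $\min\{2\kappa,\dim\cG_0^\perp\}$.
The \emph{writing subspace} is $\cG:=\cG_0\oplus\cG_1$. Let $B_\cH$ and $B_\cG$ be matrices
whose columns are orthonormal bases of $\cH$ and $\cG$, padded with zero columns to $m^2$ and
$d_\cG$ columns, respectively.

\subsection{Repeated neurons}

Put $\sigma_0:=0$ and $\sigma_n(u):=\sqrt n\,\sigma(u/\sqrt n)$ for $n\ge1$. Each $\sigma_n$ is
$1$-Lipschitz and vanishes at $0$. For $n\ge1$, a neuron $w\,\sigma_n(\inner ax+b)$ equals the
sum of $n$ ordinary neurons with weights $(w,a,b)/\sqrt n$. This \emph{splitting} preserves the
Frobenius norms of the three feed-forward blocks.

A \emph{compressed action} is a pair $(\bn;U)$, where $U$ may have any hidden widths and
$\bn=(n_j)$ assigns a nonnegative integer to each neuron. We define $g(s,(\bn;U))$ by
\eqref{eq:g}, with $\sigma$ replaced by the map $\sigma_\bn$ that applies $\sigma_{n_j}$ to
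coordinate $j$.

Only a few multiplicities are needed. If $d_1\le5m^3$, let $\cM:=\{0,1\}$. Otherwise, define the
\emph{signature} of $n\in\{1,\dots,d_1\}$ as the integer vector
\[
\bigl(\lfloor m^3\sigma_n(j/m^3)\rfloor\bigr)_{j\in\mathbb Z,\ |j|\le2Rrm^3},
\]
and let $\cM$ consist of $0$ and the smallest $n$ with each signature that occurs.

\subsection{The finite MDP and its near-optimality}

\begin{definition}\label{def:code}
Let $D:=2\kappa q+24\kappa^2m^2$. A \emph{codeword} consists of a vector $\bn\in\cM^M$ with
$\sum_jn_j\le d_1$ and the following matrices, with entries in $\frac1{mD}\mathbb Z\cap[-R,R]$:
\begin{center}
\begin{tabular}{@{}lccccccc@{}}
\toprule
Matrix&$Z_1$&$Z_2$&$\bar W$&$\bar A$&$\bar b$&$\bar\sQ,\bar\sK$&$\bar\sV$\\
\midrule
Size&$d_\cG\times\kappa_1$&$d_\cG\times\kappa_3$&$\kappa_1\times M$&$M\times m^2$&$M\times1$
&$\kappa_2\times m^2$&$\kappa_3\times m^2$\\
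\bottomrule
\end{tabular}
\end{center}
The vector of Frobenius norms of the six barred matrices must lie in $\cR$. Write
$[Z]:=Z/\max\{1,\|Z\|_\op\}$. At the state $s$, a codeword \emph{decodes} to the compressed
action
\begin{equation}\label{eq:decode}
\bigl(\bn;\ B_\cG[Z_1]\bar W,\ \bar AB_\cH^\top,\ \bar b,\ \bar\sQ B_\cH^\top,\
\bar\sK B_\cH^\top,\ B_\cG[Z_2]\bar\sV B_\cH^\top\bigr).
\end{equation}
Discard the neurons with $n_j=0$, split the others, and pad with zeros to the widths $d_1$ and
$d_2$. The set of actions obtained in this way is denoted by $\UU_m(s)$.
\end{definition}

The last three operations do not change $g$. The matrices $B_\cG$, $B_\cH$ and $[Z_j]$ are
contractions, and the decoded value matrix has rank at most $\kappa_3\le d_3$. Hence
$0\in\UU_m(s)\subset\UU$. The next statement is the central estimate of the paper.

\begin{proposition}\label{prop:step}
Let Assumption~\ref{ass} hold. For every $s\in\bS$ and $U\in\UU$, there are
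$\hat U\in\UU_m(s)$ and a symmetry $O$ such that
\[
\|g(s,\hat U)-Og(s,U)\|+\|s-Os\|+\|y-Oy\|\le C/m .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{pf:step}.\end{proof}

Let $\mathsf{MDP}^{(m)}$ have the action sets $\UU_m(s)$, the transition map $\Phi$ and the
terminal cost $\|s-y\|^2$. Its states are those reachable from $s_0$ in at most $T$ steps. There
are finitely many of them, so no further quantization is required.

\begin{algorithm}[H]
\caption{Spectrally Quantized Dynamic Programming}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $(s_0,y)$, depth $T$, level $m$
\STATE List all codewords and set $\bS_0:=\{s_0\}$
\FOR{$t=0,\dots,T-1$}
\STATE $\bS_{t+1}:=\{\Phi(s,U):s\in\bS_t,\ U\in\UU_m(s)\}$
\ENDFOR
\STATE $\hat\fC_T(s):=\|s-y\|^2$ for $s\in\bS_T$
\FOR{$t=T-1,\dots,0$}
\STATE $\hat\fC_t(s):=\min_{U\in\UU_m(s)}\hat\fC_{t+1}(\Phi(s,U))$ for $s\in\bS_t$
\ENDFOR
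\STATE \textbf{Output:} the weights $\uU^{(m)}$ obtained by following minimizers from $s_0$
\end{algorithmic}
\end{algorithm}

The output is an ordinary weight sequence in $\UU^T$. The subspaces are used only in training.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and put $\cE_m:=\kappa(q+\kappa m^2)\log(q+m+1)$. For all data,
all $m\ge1$ and all $s\in\bS$,
\begin{equation}\label{eq:main}
J(\uU^{(m)})\le J^*+\frac{C\Lambda_T}{m}\qquad\text{and}\qquad
\log|\UU_m(s)|\le C\,\cE_m .
\end{equation}
In particular, if $q\le1$, then $|\UU_m(s)|\le(m+1)^{Cm^6}$ for all values of
$N,K,d,d_p,d_1,d_2,d_3$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

We measure time in the real-number model. Arithmetic operations, evaluations of elementary
functions, of $\sigma$ and of $\bP$, and membership tests for $\cR$ have unit cost. A symmetric
eigendecomposition has cubic cost. Exact eigenvectors are not essential, because the proofs use
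them only through \eqref{eq:tails}, where a constant factor may be lost.

\begin{corollary}\label{cor:time}
Let Assumption~\ref{ass} hold and let $\eps\in(0,1)$. With $m=\lceil C\Lambda_T/\eps\rceil$,
Algorithm~\ref{alg} returns $\eps$-optimal weights in time
$\poly(N,K,d,d_p,d_1,d_2)\exp(CT\cE_m)$. If $q\le1$ and $w:=\max\{d_1,d_2,d_3\}$, the
exponential factor is
\[
\exp\Bigl(\tilde O\Bigl(T\min\bigl\{(\Lambda_T/\eps)^6,\ w^2(\Lambda_T/\eps)^2\bigr\}\Bigr)\Bigr).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{pf:cor}.\end{proof}

The construction also applies under the compactness hypothesis of \citet{asyA} alone. The
resulting bound is still free of $N$, $K$, $d_p$ and $d_2$, and of $d_1$ when $\sigma(0)=0$.

\begin{corollary}\label{cor:general}
Let $\UU$ be any nonempty compact set of actions whose blocks have Frobenius norm at most $R$,
and let $\sigma$ be any $1$-Lipschitz activation. There are sets $\UU'_m(s)\subset\UU$,
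independent of the labels, with
\[
\log|\UU_m'(s)|\le Cm^2(d+m^4)\log(d+m+1)+d\log\bigl(1+2mR|\sigma(0)|\sqrt{d_1}\bigr),
\]
such that dynamic programming over these sets yields $(C\Lambda_T/m)$-optimal weights.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:cor}.\end{proof}

\section{Depth-Independent Training under Residual Scaling}\label{sec:depth}

The factor in Corollary~\ref{cor:time} grows with $T$, and Section~\ref{sec:lower} shows that in
general it must. This changes when the layers discretize a flow on a unit time interval, that
is, when
\begin{equation}\label{eq:scaled}
s_{t+1}=\bP\Bigl(s_t+\frac1T\,g(s_t,U_t)\Bigr),\qquad U_t\in\UU .
\end{equation}
This is the model of Section~\ref{sec:model} with $W$ and $\sV$ divided by $T$.

\begin{theorem}\label{thm:depth}
Let Assumption~\ref{ass} hold, let $S$ be convex, and let $\bP$ be the nearest-point projection
onto $S$. For $\eps\in(0,1)$, one can compute $\eps$-optimal weights for the dynamics
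\eqref{eq:scaled} deterministically in time
\[
\poly(N,K,d,d_p,d_1,d_2,T)\,\exp\Bigl(C(q+1)\,\eps^{-20}\log\frac{q+2}{\eps}\Bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:depth}.\end{proof}

The algorithm trains a Transformer with $O(\eps^{-2})$ layers and then repeats each layer. When
$S$ is a centered ball, $q=0$ and no size parameter remains in the exponent.

\section{Lower Bounds}\label{sec:lower}

We now show that the accuracy, the depth and $q$ all have to appear in the exponent of
Corollary~\ref{cor:time}. Both results use instances with
\begin{equation}\label{eq:hard}
N=d_p=d_1=d_2=d_3=1,\quad \sigma(u)=u_+:=\max\{u,0\},\quad \cR=[0,1]^2\times\{0\}^4,\quad
S=\{|z|\le1\}.
\end{equation}
The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no deterministic Turing
machine decides 3-SAT on $n$ variables in time $O(2^{cn})$.

\begin{theorem}\label{thm:eth}
Consider the instances \eqref{eq:hard} with rational data, $p_1=0$ and
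$\bP(z)=\max\{-1,\min\{1,z_1\}\}e_1$. They have $q=1$, $L=2$ and $\Lambda_T=2^T-1$. Assume ETH
and let $\delta\in(0,2)$. No deterministic Turing machine finds $\eps$-optimal weights for these
instances in time
\[
\poly(\text{\rm input length})\,\exp\bigl(O\bigl((\Lambda_T/\eps)^{2-\delta}\bigr)\bigr).
\]
This remains true if $T=1$ is fixed, and also if $\eps$ is fixed to a suitable absolute constant.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:eth}.\end{proof}

On these instances $T=\log_2(\Lambda_T+1)$, so the factor in Corollary~\ref{cor:time} is
$\exp(\tilde O((\Lambda_T/\eps)^2))$. The proof takes from \citet{gkmr} the idea of using
distant labels, which makes the square loss almost linear. Reducing from Max-Cut lets us work
under ETH.

The second bound is the classical hidden-bump argument \citep{ny}.

\begin{proposition}\label{prop:needle}
Let $\eps\in(0,1/8]$. Suppose that a deterministic algorithm accesses $\bP$ only by evaluation,
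and finds $\eps$-optimal weights for all instances \eqref{eq:hard} with $T=K=1$, $p_1=1$,
$L_\bP=1$ and $d=q$. Then it makes at least $(4\eps)^{-q}-1$ evaluations on some instance.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:needle}.\end{proof}

\section{Conclusion}

Under Frobenius norm constraints and a symmetric normalization, near-optimal Transformer weights
can be found by dynamic programming on an MDP whose size does not depend on any dimension of the
model or the data. The exponential cost lies in the ratio $\Lambda_T/\eps$ of sensitivity to
accuracy. For bounded hidden widths and value rank, we determined its power under ETH.

\subsection{Limitations}

\noindent{\it Constants.} The scheme is not practical. The constant $C$ is exponential in
$\beta R^2r^2$, and our bounds are dimension-free only when $R,r,\beta,L_\bP$ stay bounded. This
excludes scalings in which tokens or weights have norm of order $\sqrt d$.
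\smallskip

\noindent{\it Exponents.} For unrestricted widths, we leave a gap between the exponents $2$ and
$6$. We have not optimized the exponent in Theorem~\ref{thm:depth}. The upper bounds count
operations on real numbers, while Theorem~\ref{thm:eth} concerns Turing machines.
\smallskip

\noindent{\it Architecture.} We treat one attention head and the square loss. Coordinatewise
gains in the normalization can raise $q$ to $d$.

\appendix

\section{Auxiliary Results}

Assumption~\ref{ass} is in force throughout this appendix.

\begin{lemma}\label{lem:pert}
Let $(\bn;U)$ and $(\bn;U')$ be compressed actions of the same sizes whose blocks have Frobenius
norm at most $R$. For $s,s'\in\bS$,
\[
\|g(s,(\bn;U))-g(s',(\bn;U'))\|\le
C\Bigl(\|W-W'\|_\op+|b-b'|+\sum_{X\in\{A,\sQ,\sK,\sV\}}\|Xx-X'x'\|\Bigr).
\]
\end{lemma}
\begin{proof}
Every entry of $\sigma_\bn(Ax+b)$ has norm at most $R(r+1)\le2Rr$. Hence the feed-forward terms
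differ by at most $2Rr\|W-W'\|_\op+R\|Ax-A'x'\|+R|b-b'|$.

For the attention terms, let the arrays $(u,h,v)$ move linearly, in unit time, from
$(\sQ x,\sK x,\sV x)$ to $(\sQ'x',\sK'x',\sV'x')$. Their entries have norm at most $a:=Rr$
throughout. We omit the sample index $k$. Let $\xi_{ij}:=\beta\inner{u^i}{h^j}$, let
$(\pi_{ij})_{j\in I_i}$ be the softmax of $(\xi_{ij})_{j\in I_i}$, and let
$o^i:=\sum_j\pi_{ij}v^j$. Then $\pi_{ij}\le\Gamma/|I_i|$ with $\Gamma:=e^{2\beta a^2}$.
Differentiating along the path gives
\[
\dot o^i=\sum_{j\in I_i}\pi_{ij}\dot v^j+\sum_{j\in I_i}\pi_{ij}\dot\xi_{ij}(v^j-o^i),
\qquad |\dot\xi_{ij}|\le\beta a(|\dot u^i|+|\dot h^j|).
\]
With $(H\varphi)^i:=|I_i|^{-1}\sum_{j\in I_i}\varphi^j$, it follows that
\[
|\dot o^i|\le\Gamma(H|\dot v|)^i+2\beta a^2\bigl(|\dot u^i|+\Gamma(H|\dot h|)^i\bigr).
\]
We have $\sum_i|(H\varphi)^i|^2\le4\sum_i|\varphi^i|^2$, by Jensen's inequality for full
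attention and by Hardy's inequality for causal attention. Thus
$\|\dot o\|\le C(\|\dot u\|+\|\dot h\|+\|\dot v\|)$. Integrating along the path proves the
lemma.
\end{proof}

\begin{lemma}\label{lem:neurons}
Let $s\in\bS$ and $U\in\UU$. There are blocks $W^\circ,A^\circ,b^\circ$ with $M$ neurons and a
vector $\bn\in\cM^M$ such that $\sum_jn_j\le d_1$,
$\|W^\circ\|_F\le\|W\|_F$, $\|A^\circ\|_F\le\|A\|_F$, $|b^\circ|\le|b|$, and
\[
\|W^\circ\sigma_\bn(A^\circ x+b^\circ)-W\sigma(Ax+b)\|\le C/m .
\]
\end{lemma}
\begin{proof}
If $d_1\le5m^3$, keep the given blocks and take all $n_j=1$. Suppose that $d_1>5m^3$. Let $w_j$
be the columns of $W$ and $a_j$ the rows of $A$, and put
\[
\varphi_j:=w_j\sigma(\inner{a_j}x+b_j),\qquad \alpha_j:=|w_j|(|a_j|+|b_j|),\qquad
v_j:=(1,|w_j|^2,|a_j|^2,b_j^2)\in\RR^4 .
\]
Then $\|\varphi_j\|\le r\alpha_j$, and $\sum_j\alpha_j\le2R^2$ by the Cauchy--Schwarz
inequality. Remove $m^3$ indices with the largest $\alpha_j$, and let $I$ be the set of the
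remaining indices. For $j\in I$ we have $\alpha_j\le2R^2/m^3$.

Consider the polytope
\[
\mathcal P:=\Bigl\{c\in[0,\infty)^I:\ \sum_{j\in I}c_jv_j=\sum_{j\in I}v_j\Bigr\}.
\]
It is bounded, by the first of its four equations, and it contains $\mathbf 1=(1,\dots,1)$. A
vertex of $\mathcal P$ has at most four nonzero coordinates. Otherwise, the corresponding $v_j$
would be linearly dependent, and the vertex could be perturbed in two opposite directions. The
other three equations and the Cauchy--Schwarz inequality give
\[
\Bigl\|\sum_{j\in I}c_j\varphi_j\Bigr\|\le r\sum_{j\in I}c_j\alpha_j\le2R^2r
\qquad\text{for all }c\in\mathcal P .
\]
Write $\mathbf 1$ as the mean of a random vertex, and let $\bar c$ be the average of $m^2$
independent copies of that vertex. By independence,
$\EE\|\sum_{j\in I}(\bar c_j-1)\varphi_j\|^2\le(2R^2r)^2/m^2$. Fix a realization for which this
norm is at most $2R^2r/m$. It lies in $\mathcal P$ and has at most $4m^2$ nonzero coordinates.

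Put $\nu_j:=\lfloor\bar c_j\rfloor$ for $j\in I$ and $\nu_j:=1$ for $j\notin I$. Then
\begin{equation}\label{eq:nu}
\sum_j\nu_jv_j\le\sum_jv_j\ \text{ coordinatewise},\qquad
\Bigl\|\sum_j(\nu_j-1)\varphi_j\Bigr\|\le\frac{2R^2r}m+4m^2\,\frac{2R^2r}{m^3}=\frac{10R^2r}m .
\end{equation}
At most $m^3+4m^2\le M$ of the $\nu_j$ are nonzero. For each of them, $\nu_j\varphi_j$ is one
neuron with activation $\sigma_{\nu_j}$ and weights $\sqrt{\nu_j}\,(w_j,a_j,b_j)$. Collect these
weights in $W^\circ,A^\circ,b^\circ$, and fill unused places with zero weights and multiplicity
$0$. The bounds on the three norms and on $\sum_j\nu_j$ follow from \eqref{eq:nu}.

Finally, replace each $\nu_j\ge1$ by the smallest positive integer $n_j$ with the same
signature. Then $n_j\in\cM$ and $n_j\le\nu_j$. The functions $\sigma_{n_j}$ and $\sigma_{\nu_j}$
differ by at most $m^{-3}$ at the points used in the signature. Being $1$-Lipschitz, they differ
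by at most $3m^{-3}$ on $[-2Rr,2Rr]$. This interval contains all coordinates of
$A^\circ x+b^\circ$. The replacement therefore changes the output by at most
$R\sqrt M\cdot3m^{-3}\le7R/m$.
\end{proof}

\begin{lemma}\label{lem:rotation}
Let $s\in\bS$, and let $\cY\subset\RR^d$ be a subspace of dimension at most $2\kappa$. There is
a symmetry $O$ such that $O\cY\subset\cG$ and $\|s-Os\|^2+\|y-Oy\|^2\le32r^2/m^2$.
\end{lemma}
\begin{proof}
Let $\cY_1$ be the orthogonal projection of $\cY$ onto $\cG_0^\perp$. Then
$\dim\cY_1\le\dim\cG_1$. The subspace $\cZ:=\cY_1+\cG_1\subset\cG_0^\perp$ has dimension at most
$4\kappa$. Choose an orthogonal map of $\cZ$ that carries $\cY_1$ into $\cG_1$, and extend it by
the identity on $\cZ^\perp$. The resulting map $O$ fixes $\cG_0\supset\cF$ pointwise, so it is a
symmetry. Since $\cY\subset\cG_0\oplus\cY_1$, we have $O\cY\subset\cG$. Also,
$|z-Oz|\le2|\Pi_\cZ z|$ for every $z$. Summing \eqref{eq:tails} over an orthonormal basis of
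$\cZ$ gives
\[
\|s-Os\|^2+\|y-Oy\|^2\le4\operatorname{Tr}\bigl(\Pi_\cZ(\Sigma_s+\Sigma_y)\bigr)
\le4\cdot4\kappa\cdot\frac{2r^2}{\kappa m^2}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:value}}

\subsection{Proof of Proposition~\ref{prop:lip}}\label{pf:lip}

Each entry of the feed-forward term has norm at most $2R^2r$. Each entry of the attention term
is a convex combination of vectors of norm at most $Rr$. This gives the first bound. The second
is Lemma~\ref{lem:pert} with $U=U'$ and all $n_j=1$, because $\|x-x'\|=\|s-s'\|$.\qed

\subsection{Proof of Proposition~\ref{prop:value}}\label{pf:value}

At $t=T$, assertion (i) follows from $\|s-y\|+\|s'-y'\|\le4r$. Suppose that it holds at $t+1$.
Then $U\mapsto\fC_{t+1}(\Phi(s,U);y)$ is continuous on the compact set $\UU$, so its minimum is
attained. For every $U$,
\[
|\fC_{t+1}(\Phi(s,U);y)-\fC_{t+1}(\Phi(s',U);y')|\le4r\bigl(L^{T-t}\|s-s'\|+\|y-y'\|\bigr).
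\]
Taking minima gives (i) at $t$.

For (ii), let $\tilde O:=\operatorname{diag}(I_{d_p},O)$ and
\[
U^O:=(OW,\ A\tilde O^\top,\ b,\ \sQ\tilde O^\top,\ \sK\tilde O^\top,\ O\sV\tilde O^\top).
\]
The map $U\mapsto U^O$ preserves norms and ranks, so it is a bijection of $\UU$. By
\eqref{eq:g}, $g(Os,U^O)=Og(s,U)$. Since $O$ commutes with $\bP$, we get
$\Phi(Os,U^O)=O\Phi(s,U)$. The terminal cost is invariant, and backward induction gives (ii).\qed

\section{Proofs for Section~\ref{sec:scheme}}

\subsection{Proof of Proposition~\ref{prop:step}}\label{pf:step}

We modify $U$ in four steps. None of them increases the Frobenius norm of a block.
\medskip

\noindent\textbf{Step 1: Few neurons.} Replace $(W,A,b)$ by the blocks and multiplicities of
Lemma~\ref{lem:neurons}. This changes $g(s,\cdot)$ by at most $C/m$.
\medskip

\noindent\textbf{Step 2: Low rank.} For a matrix $X$ with $\|X\|_F\le R$, applying
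\eqref{eq:tails} to the rows of $X(I-\Pi_\cH)$ gives $\|Xx-X\Pi_\cH x\|\le Rr/m$. Let $W'$ be
the singular value truncation of $W^\circ$ to rank $\kappa_1$. If $\kappa_1=d_1$, then
$W'=W^\circ$. Otherwise $\kappa_1=m^2$ and $\|W^\circ-W'\|_\op\le R/m$. By Step 1 and
Lemma~\ref{lem:pert}, the compressed action
\[
U':=(\bn;\ W',\ A^\circ\Pi_\cH,\ b^\circ,\ \sQ\Pi_\cH,\ \sK\Pi_\cH,\ \sV\Pi_\cH)
\]
satisfies $\|g(s,U')-g(s,U)\|\le C/m$. Moreover, $\rank W'\le\kappa_1$ and
$\rank(\sV\Pi_\cH)\le\kappa_3$.
\medskip

\noindent\textbf{Step 3: Rotation and coordinates.} Apply Lemma~\ref{lem:rotation} to the sum
of the ranges of $W'$ and $\sV\Pi_\cH$. We obtain a symmetry $O$ with
$\|s-Os\|+\|y-Oy\|\le8r/m$ such that $OW'$ and $O\sV\Pi_\cH$ have their ranges in $\cG$. By the
singular value decomposition, there are matrices of the sizes in Definition~\ref{def:code} with
\[
B_\cG^\top OW'=Z_1\bar W,\qquad B_\cG^\top O\sV B_\cH=Z_2\bar\sV,\qquad \|Z_j\|_\op\le1,
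\]
and with $\|\bar W\|_F\le\|W\|_F$ and $\|\bar\sV\|_F\le\|\sV\|_F$. The range of $\sQ B_\cH$ has
dimension at most $\kappa_2$. Choose $Y\in\RR^{d_2\times\kappa_2}$ with orthonormal columns
whose span contains it, and put
\[
\bar A:=A^\circ B_\cH,\qquad \bar b:=b^\circ,\qquad \bar\sQ:=Y^\top\sQ B_\cH,\qquad
\bar\sK:=Y^\top\sK B_\cH .
\]
Let $U''$ be the compressed action given by \eqref{eq:decode} for these real matrices. We have
$B_\cG B_\cG^\top=\Pi_\cG$ and $B_\cH B_\cH^\top=\Pi_\cH$. Hence the feed-forward blocks of
$U''$ are $(OW',A^\circ\Pi_\cH,b^\circ)$ and its value matrix is $O\sV\Pi_\cH$. Its attention
scores equal those of $U'$, because $YY^\top\sQ\Pi_\cH=\sQ\Pi_\cH$. Therefore
$g(s,U'')=Og(s,U')$.
\medskip

\noindent\textbf{Step 4: Rounding.} We have $\kappa\le m^2$ and $d_\cG\le q+3\kappa m^2$. Also
$M\le5\kappa^2$: if $d_1\le m^2$ then $M=d_1\le\kappa$, and otherwise $\kappa=m^2$ and
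$M\le5m^3$. The total number of entries of the eight matrices is therefore at most
\begin{equation}\label{eq:count}
2\kappa d_\cG+M(\kappa+m^2+1)+3\kappa m^2\le2\kappa q+(6+15+3)\kappa^2m^2=D .
\end{equation}
Round every entry toward zero to a multiple of $1/(mD)$. No Frobenius norm increases, so the
result, together with $\bn$, is a codeword. Each matrix moves by at most $1/m$ in Frobenius
norm. If $Z_j'$ is the rounded $Z_j$, then $\|Z_j'\|_\op\le1+1/m$, and so
$\|[Z_j']-Z_j\|_\op\le2/m$. Each block in \eqref{eq:decode} thus moves by at most $(2R+1)/m$ in
Frobenius norm.

Let $\hat U\in\UU_m(s)$ be the action given by this codeword. Lemma~\ref{lem:pert} yields
$\|g(s,\hat U)-g(s,U'')\|\le C/m$. Together with Steps 2 and 3, this proves the
proposition.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\noindent\textbf{Step 1: Cardinality.} By \eqref{eq:count}, there are at most $(2RmD+1)^D$
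choices for the matrices of a codeword. Since $D\le2m^2q+24m^6$, the logarithm of this number is
at most $C\cE_m$.

If $d_1\le5m^3$, there are at most $2^M\le2^{5\kappa^2}$ choices for $\bn$. Suppose that
$d_1>5m^3$, so that $\kappa=m^2$. The entry of a signature at $j=0$ is zero, and consecutive
entries differ by at most $1$ because $\sigma_n$ is $1$-Lipschitz. Hence
$|\cM|\le1+3^{4Rrm^3}$, and $M\log|\cM|\le Cm^6=C\kappa^2m^2$. In both cases, the number of
codewords is at most $\exp(C\cE_m)$.
\medskip

\noindent\textbf{Step 2: Near-optimality.} Fix $t<T$ and $s\in\bS_t$. Let $U$ attain the minimum
that defines $\fC_t(s;y)$, and take $\hat U$ and $O$ from Proposition~\ref{prop:step}. Since
$O\Phi(s,U)=\bP(Os+Og(s,U))$,
\[
\|\Phi(s,\hat U)-O\Phi(s,U)\|\le L_\bP\bigl(\|s-Os\|+\|g(s,\hat U)-Og(s,U)\|\bigr)\le C/m .
\]
We also have $\|y-Oy\|\le C/m$ and $L\ge1$. Parts (i) and (ii) of Proposition~\ref{prop:value},
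in this order, give a constant $C_0=C_0(R,r,\beta,L_\bP)$ such that
\[
\fC_{t+1}(\Phi(s,\hat U);y)\le\fC_{t+1}(O\Phi(s,U);Oy)+\frac{C_0L^{T-t-1}}m
=\fC_t(s;y)+\frac{C_0L^{T-t-1}}m .
\]
Let $e_t:=\max_{s\in\bS_t}\bigl(\hat\fC_t(s)-\fC_t(s;y)\bigr)$. Since
$\hat\fC_t(s)\le\hat\fC_{t+1}(\Phi(s,\hat U))$ and $\Phi(s,\hat U)\in\bS_{t+1}$, we obtain
$e_t\le e_{t+1}+C_0L^{T-t-1}/m$. As $e_T=0$, it follows that
$J(\uU^{(m)})-J^*=e_0\le C_0\Lambda_T/m$.\qed

\subsection{Proofs of Corollaries~\ref{cor:time} and~\ref{cor:general}}\label{pf:cor}

\noindent{\it Corollary~\ref{cor:time}.} The set $\cM$ can be computed in time
$C\poly(d_1,m)$. The codewords can then be listed by testing the $\exp(C\cE_m)$ candidates
counted above. Store the reachable states as a tree, without merging equal states. This tree has
at most $\exp(CT\cE_m)$ nodes. Each node and each edge costs $\poly(N,K,d,d_p,d_1,d_2,m)$
operations, and powers of $m$ are absorbed by $\exp(C\cE_m)$. The last claim follows from
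$\kappa=\min\{w,m^2\}$.\qed
\medskip

\noindent{\it Corollary~\ref{cor:general}.} Write $g(s,U)=g_0(s,U)+\sigma(0)W\mathbf 1$, where
$g_0$ uses the activation $\sigma-\sigma(0)$. Apply Proposition~\ref{prop:step} and the count
above to $g_0$, with $\cR=[0,R]^6$, $d_3=d$ and $\cF=\RR^d$. The only symmetry is then $O=I$,
and $\cG=\RR^d$ for all labels. Thus $\{g_0(s,U):U\in\UU\}$ is covered by
$\exp(Cm^2(d+m^4)\log(d+m+1))$ balls of radius $C/m$, chosen independently of the labels.

The vector $\sigma(0)W\mathbf 1$ lies in a ball of radius $R|\sigma(0)|\sqrt{d_1}$ in $\RR^d$.
This ball has a $1/m$-net with at most $(1+2mR|\sigma(0)|\sqrt{d_1})^d$ points. Adding the two
sets of centers gives a cover of $\{g(s,U):U\in\UU\}$ by balls of radius $C/m$. For each ball
that meets this set, select one $U\in\UU$ with $g(s,U)$ in the ball. These actions form
$\UU_m'(s)$.

The conclusion of Proposition~\ref{prop:step} now holds for $\UU'_m(s)$ with $O=I$. The proof of
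Proposition~\ref{prop:value}(i) uses only compactness, continuity and the constant $L$, and part
(ii) is trivial for $O=I$. Hence Step 2 of Appendix~\ref{pf:main} applies unchanged.\qed

\section{Proof of Theorem~\ref{thm:depth}}\label{pf:depth}

Here $J$ and $J^*$ refer to the dynamics \eqref{eq:scaled}. Let
$\tau:=\lceil C_1\eps^{-2}\rceil$, where $C_1\ge1$ is chosen below, and put
\[
n:=\lceil T/\tau\rceil,\qquad \eta:=n/T,\qquad T':=\lfloor T/n\rfloor .
\]
Then $1\le T'\le\tau$ and $T'\eta\le1$. Define the \emph{coarse model} by $z_0:=s_0$ and
$z_{j+1}:=\bP(z_j+\eta\,g(z_j,U_j'))$ for $j<T'$, with cost $J'(\uU'):=\|z_{T'}-y\|^2$.
\medskip

\noindent\textbf{Step 1: Solving the coarse model.} Multiplying $W$ and $\sV$ by $\eta$ turns it
into a model that satisfies Assumption~\ref{ass} with the same $R$. Since $L_\bP=1$,
Proposition~\ref{prop:lip} allows $L=1+C\eta$, so $\Lambda_{T'}\le C\tau$.
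Corollary~\ref{cor:time}, with $m\le C\tau/\eps$, gives $(\eps/2)$-optimal weights
$\hat\uU{}'$ for the coarse model. Once $C_1$ is fixed, $m\le C\eps^{-3}$ and
\[
T'\cE_m\le\tau(q+1)m^6\log(q+m+1)\le C(q+1)\eps^{-20}\log\frac{q+2}\eps .
\]
If $T\le\tau$, the two models coincide and we are done. Assume that $T>\tau$. Then
$\eta\le2/\tau$.
\medskip

\noindent\textbf{Step 2: Comparison.} Fix $\uU\in\UU^T$ with trajectory $(s_t)$. For $j<T'$,
draw $t_j$ independently and uniformly from $\mathcal T_j:=\{jn,\dots,jn+n-1\}$, and set
$U_j':=U_{t_j}$. We claim that
\begin{equation}\label{eq:compare}
\EE\,|J(\uU)-J'(\uU')|\le C\sqrt\eta .
\end{equation}
Let $G:=3R^2r$ and $\Delta_j:=s_{jn}-z_j$. Denote the corrections made by the projection by
\[
\nu_t:=s_t+\tfrac1Tg(s_t,U_t)-s_{t+1},\qquad \nu_j':=z_j+\eta\,g(z_j,U_j')-z_{j+1}.
\]
All states have entries in $S$. Hence $\|\nu_t\|$ and $\|s_{t+1}-s_t\|$ are at most $G/T$, while
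$\|\nu_j'\|$ and $\|z_{j+1}-z_j\|$ are at most $\eta G$. The variational inequality for
projections onto a convex set gives $\inner{\nu_t}{z_j-s_{t+1}}\le0$ and
$\inner{\nu_j'}{s_{jn}-z_{j+1}}\le0$. For $t\in\mathcal T_j$, we deduce
\[
-\inner{\nu_t}{\Delta_j}\le\inner{\nu_t}{s_{t+1}-s_{jn}}\le\eta G^2/T,\qquad
\inner{\nu_j'}{\Delta_j}\le\inner{\nu'_j}{z_{j+1}-z_j}\le\eta^2G^2 .
\]
Since $\|\Delta_{j+1}-\Delta_j\|\le2\eta G$, expanding the square yields
\[
\|\Delta_{j+1}\|^2\le\|\Delta_j\|^2+
2\Bigl\langle\Delta_j,\ \frac1T\sum_{t\in\mathcal T_j}g(s_t,U_t)-\eta\,g(z_j,U_j')\Bigr\rangle
+8\eta^2G^2 .
\]
Given $t_0,\dots,t_{j-1}$, the mean of $\eta\,g(z_j,U_j')$ is
$\frac1T\sum_{t\in\mathcal T_j}g(z_j,U_t)$. By Proposition~\ref{prop:lip},
$\|g(s_t,U_t)-g(z_j,U_t)\|\le C(\|\Delta_j\|+\eta G)$ for $t\in\mathcal T_j$. Therefore
\[
\EE\|\Delta_{j+1}\|^2\le(1+C\eta)\,\EE\|\Delta_j\|^2+C\eta^2 .
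\]
As $\Delta_0=0$ and $T'\eta\le1$, this gives $\EE\|\Delta_{T'}\|^2\le C\eta$. Fewer than $n$
layers remain after time $nT'$, so $\|s_T-s_{nT'}\|\le\eta G$. The terminal cost is
$4r$-Lipschitz, and \eqref{eq:compare} follows.
\medskip

\noindent\textbf{Step 3: Conclusion.} Applying \eqref{eq:compare} to optimal weights gives
$\min J'\le J^*+C\sqrt\eta$. Define $\hat U_t:=\hat U_j'$ for $t\in\mathcal T_j$ and
$\hat U_t:=0$ for $t\ge nT'$. For these weights, the sampling in Step 2 always returns
$\hat\uU{}'$. A second use of \eqref{eq:compare} gives
\[
J(\hat\uU)\le J'(\hat\uU{}')+C\sqrt\eta\le J^*+\eps/2+2C\sqrt{2/\tau}.
\]
The constant in \eqref{eq:compare} does not depend on $C_1$, so we can choose $C_1$ such that
the last term is at most $\eps/2$. Randomness was used only in the analysis.\qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:eth}}\label{pf:eth}

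We use the following standard consequence of the sparsification lemma \citep{ipz}, the PCP
theorem with quasi-linear size \citep{dinur}, and the linear-size approximation-preserving
reductions from Max-3-SAT to Max-Cut \citep{py}.
\begin{quote}
Under ETH, there is $\gamma\in(0,1)$ such that, for every $\delta'>0$, no deterministic
algorithm running in time $2^{O(n^{1-\delta'})}$ estimates the maximum cut of every loopless
multigraph with $n$ edges within an additive error $\gamma n$.
\end{quote}
Fix $\ell:=\lceil1/\gamma\rceil$ and $c:=1/(26\ell^2)$. Consider such a multigraph with
$n\ge c^{-2}$ edges, no isolated vertices, and maximum cut $\mathrm{MC}$. Orient its edges
arbitrarily.
\medskip

\noindent\textbf{Step 1: The instance.} Let $d:=2n+1$. Partition the coordinates $2,\dots,d$
into groups, one of size $\deg v$ for each vertex $v$. Let $u_v$ equal $1/\deg v$ on the group
of $v$ and $0$ elsewhere. The vectors $\sqrt{\deg v}\,u_v$ are orthonormal and orthogonal to
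$e_1$. The inputs $s_0^k$ are
\begin{itemize}
\item $\ell\deg v$ copies of each of $\pm u_v/2$, for every vertex $v$;
\item one copy of each of $\pm(u_v-u_{v'})/2$, for every edge $(v,v')$.
\end{itemize}
Thus $K=2n(2\ell+1)$. All labels equal $e_1$. For $|a|\le1$, we have
\begin{equation}\label{eq:moments}
2\sum_k\inner a{s_0^k}_+=\ell\sum_v\deg v\,|\inner a{u_v}|+\sum_{(v,v')}|\inner a{u_v-u_{v'}}|,
\qquad \sum_k\inner a{s_0^k}_+^2\le\frac{\ell+2}4 .
\end{equation}
The inequality follows from $\sum_v\deg v\,\inner a{u_v}^2\le1$. Let $\zeta$ be the maximum of
the first expression over $|a|\le1$.
\medskip

\noindent\textbf{Step 2: $\zeta$ determines the maximum cut.} Write each absolute value in
\eqref{eq:moments} as a maximum over a sign, $\xi_v$ for a vertex and $\chi_e$ for an edge. Let
$f_v$ be the sum of $\chi_e$ over edges leaving $v$ minus the sum over edges entering $v$.
Maximizing over $a$ first gives
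\[
\zeta^2=\max_{\xi,\chi}\sum_v\frac{(\ell\,\xi_v\deg v+f_v)^2}{\deg v}
=\max_{\xi,\chi}\Bigl(2n\ell^2+2\ell\sum_{e=(v,v')}\chi_e(\xi_v-\xi_{v'})
+\sum_v\frac{f_v^2}{\deg v}\Bigr).
\]
The maximum of the sum over edges is $2\,\mathrm{MC}$. The last sum lies in $[0,2n]$, because
$|f_v|\le\deg v$. Hence
\begin{equation}\label{eq:zeta}
0\le\zeta^2-2n\ell^2-4\ell\,\mathrm{MC}\le2n,\qquad\text{and in particular}\qquad
\zeta\le3\ell\sqrt n .
\end{equation}

\noindent\textbf{Step 3: $J^*$ determines $\zeta$.} Put $\omega:=2^{T-1}$. Fix any weights, and
let $a$ be the part of the single row of $A_0$ that acts on the state. For $t\ge1$, we have
$s_t^k=\theta_t^ke_1$ with
\[
|\theta_1^k|\le\inner a{s_0^k}_+,\qquad |\theta_{t+1}^k|\le\min\{1,2|\theta_t^k|\}.
\]
Both bounds are attained for all $k$, with $\theta_t^k\ge0$, by taking $W_t=e_1$ for all $t$ and
$A_t=(0,e_1^\top)$ for $t\ge1$. Therefore
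\[
KJ^*=\min_{|a|\le1}\sum_k\bigl(1-\omega\inner a{s_0^k}_+\bigr)_+^2 .
\]
For $u\ge0$, we have $1-2u\le(1-u)_+^2\le1-2u+u^2$. With \eqref{eq:moments}, this gives
\begin{equation}\label{eq:Jzeta}
0\le KJ^*-(K-\omega\zeta)\le\omega^2(\ell+2)/4 .
\end{equation}

\noindent\textbf{Step 4: Choice of parameters.} Choose $T$ and a rational $\eps$ with
\[
\omega\le c\sqrt n,\qquad \frac{c\,\omega}{2\sqrt n}\le\eps\le\frac{c\,\omega}{\sqrt n}.
\]
This is possible with $T=1$. It is also possible with the constant $\eps=c^2/2$, by taking the
largest $T$ with $\omega\le c\sqrt n$. In both cases $\Lambda_T/\eps\le4\sqrt n/c$.

An algorithm as in the statement would return $\eps$-optimal weights in time
$2^{O(n^{1-\delta/2})}$. Their cost $\tilde J$ can be evaluated exactly within a bound of the
same form. Put $\tilde\zeta:=K(1-\tilde J)/\omega$. By \eqref{eq:Jzeta},
\[
|\tilde\zeta-\zeta|\le\frac{K\eps}\omega+\frac{\omega(\ell+2)}4\le7\ell c\sqrt n\le\ell\sqrt n .
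\]
By \eqref{eq:zeta}, $|\tilde\zeta^2-\zeta^2|\le49\ell^2cn$, and so
\[
\Bigl|\frac{\tilde\zeta^2-2n\ell^2}{4\ell}-\mathrm{MC}\Bigr|
\le\frac n{2\ell}+13\ell cn=\frac n\ell\le\gamma n .
\]
This contradicts the statement quoted at the start of the proof.\qed

\subsection{Proof of Proposition~\ref{prop:needle}}\label{pf:needle}

Take $s_0=0$ and $y=e_1$. As $U$ ranges over $\UU$, the vector $g(s_0,U)$ ranges over the unit
ball of $\RR^q$. By comparing volumes, a maximal $4\eps$-separated subset of this ball has at
least $(4\eps)^{-q}$ points. For each of its points $v$, let $\bP_v(z):=(2\eps-|z-v|)_+e_1$.
This map is $1$-Lipschitz, takes values in $S$, and has optimal cost $(1-2\eps)^2<1-\eps$. The
open balls on which the maps $\bP_v$ are nonzero are disjoint.

Run the algorithm with $\bP\equiv0$ and let $U$ be its output. Suppose that it makes fewer than
$(4\eps)^{-q}-1$ evaluations. Then some $\bP_v$ vanishes at all evaluated points and at
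$g(s_0,U)$. With $\bP=\bP_v$, the algorithm returns the same $U$, whose cost is $1$. These
weights are not $\eps$-optimal, which is a contradiction.\qed

\end{document}
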